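# The Sharp Complexity of Simple Algorithms for Nonsmooth Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider saddle-point problems built from an $L$-smooth convex function, a bilinear term of norm at most $\alpha$, and a proximable function whose domain lies in a ball of radius $M$. An iteration may use one gradient, one proximal step, and one product each with the linear map and its adjoint. We prove that, in unrestricted dimension, the best deterministic method reaches primal accuracy $\varepsilon$ in
$$N_\varepsilon=\sqrt{\frac{LR^2}{\varepsilon}+\Big(\frac{\alpha MR}{2\varepsilon}\Big)^2}$$
iterations, up to an additive $\frac12\ln N_\varepsilon+5$. Here $R$ bounds the norm of a solution and $N_\varepsilon\ge1$. When the smooth term is absent and the nonsmooth terms are called one at a time, in any order fixed in advance, we find the deterministic minimax error exactly, for every number of calls. A single predictor-corrector algorithm gives the upper bounds in both results.

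**Keywords:** Saddle-point problems, primal-dual splitting, optimal methods, information-based complexity.

## 1 Introduction

This paper concerns the number of iterations needed to solve a saddle-point problem made of a smooth function and finitely many bilinear and nonsmooth terms. Drori, Sabach and Teboulle [7] asked for a *simple* algorithm for this model: one gradient and one proximal step per iteration, with no matrix inversion and no inner loop. Their method PAPC, whose iteration also appears in [3, 14], has efficiency estimate $O(1/\varepsilon)$. We ask how fast a simple algorithm can possibly be.

Three lines of research bear on this question. The first has settled the order of magnitude. Smoothing [18] and accelerated primal-dual methods [4] need $O(\sqrt{LR^2/\varepsilon}+\alpha MR/\varepsilon)$ iterations, and Ouyang and Xu [19] proved a lower bound of this order. See [5] for a recent acceleration of PAPC, and [12] for methods that count gradients and products separately. These bounds agree only up to constant factors.

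The second line, which grew out of performance estimation [9], looks for methods that are exactly optimal. They are known for a smooth function [6, 11], and for a smooth function plus a proximable one without a linear map [10, 21]. The exact complexity of linear equations goes back to Nemirovski [15]. To our knowledge, the literature contains no such result for the model of [7].

The third line treats the nonsmooth terms one at a time. As [7] points out, this is delicate, since the direct multi-block extension of ADMM may diverge [2]. Orders of magnitude are known for finite sums with proximal oracles [22], and multi-rate primal-dual methods are analyzed in [23]. These results do not tell which order of calls is best, or how much a sequential sweep can gain.

We give sharp answers for deterministic methods in unrestricted dimension, when the dual domain is bounded.

- **A Pythagorean law** (Theorem 4.1). To leading order, the smooth term alone requires $\sqrt{LR^2/\varepsilon}$ iterations and the composite term alone requires $\alpha MR/(2\varepsilon)$. Together they require the Euclidean norm $N_\varepsilon$ of these two numbers. Our algorithm needs $\lceil N_\varepsilon\rceil$ iterations, and for $N_\varepsilon\ge1$ no simple method manages with fewer than $N_\varepsilon-\frac12\ln N_\varepsilon-5$.
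- **An exact formula for finite sums** (Theorem 4.2). Without the smooth term, and for any order of calls fixed in advance, the minimax error is $MR/T^*$. Here $T^*$ is the length of the longest staircase, in a sense defined in Section 4.3, that stays near the diagonal of $\mathbb R^m$.
- **The best order and the price of splitting** (Corollary 4.1). In the same setting, for $m$ terms with equal bounds, the cyclic order is optimal to within two sweeps. For $m\ge2$, access to the proximal maps of the *composite* terms improves the leading term by a factor of at most $\sqrt{(m^2+2)/(m^2-1)}$. So for large $m$, avoiding these maps, a main aim of [7], costs almost nothing in the worst case.

These results leave the known order in $\varepsilon$ unchanged and identify the complexity itself. They do not cover randomized methods or block orders chosen adaptively. When a smooth term is combined with several separately called blocks, we prove only an upper bound.

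The algorithm is described in Section 2 and analyzed in Section 3, and the lower bounds are in Section 4. We borrow estimate sequences from [17], reflected proximal steps from [1, 13], and the resisting oracle from [16]. The use of duality to relate methods and hard instances follows [8], and our smooth hard function is a variant of the one in [6].

**Notation.** We write $\operatorname{prox}_{\lambda g}(y)=\operatorname{argmin}_v\{g(v)+\|v-y\|^2/(2\lambda)\}$, $g^*$ for the conjugate of $g$, and $\|v\|_S^2=\langle v,Sv\rangle$. The all-ones vector is $\mathbf 1$, and $s_+=\max\{s,0\}$.

## 2 The Saddle-Point Model and The Algorithm

### 2.1 The Saddle-Point Problem

The model is
$$\text{(M)}\qquad \min_{u\in\mathbb R^n}\max_{v\in\mathbb R^d}\Big\{K(u,v):=f(u)+\sum_{i=1}^mK_i(u,v_i)\Big\},\qquad K_i(u,v_i):=\langle u,A_iv_i\rangle-g_i(v_i),$$
where

(i) $f$ is convex and $\nabla f$ is $L$-Lipschitz, with $L>0$;

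(ii) each $g_i:\mathbb R^{d_i}\to(-\infty,\infty]$ is proper, lsc and convex;

(iii) each $A_i:\mathbb R^{d_i}\to\mathbb R^n$ is linear with $\|A_i\|\le\alpha_i$, where $\alpha_i>0$.

Put $g(v)=\sum_ig_i(v_i)$, $\mathcal Av=\sum_iA_iv_i$ and $H_i=g_i^*$. The primal objective is $F(u)=f(u)+\sum_iH_i(A_i^Tu)$.

A *method* is deterministic and knows the constants of the problem. It learns about the data through four operations: evaluation of $(f,\nabla f)$, a product with $A_i^T$, a proximal step of $g_i$ with any step size, and a product with $A_i$. Arguments and output may depend on all earlier answers in any way.

A *call of block $i$* consists of the last three operations, in the order listed. A method is *simple* if it treats $(\mathcal A,g)$ as a single block and performs each of the four operations once per iteration, in any order. PAPC is simple in this sense.

### 2.2 The Standing Assumption

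Fix $R,M>0$ and $S=\operatorname{Diag}[\sigma_1^{-1}I,\dots,\sigma_m^{-1}I]\succ0$. For statements about worst-case error we assume that
$$F\text{ has a minimizer }u^*\text{ with }\|u^*\|\le R,\qquad \operatorname{dom}g\subseteq\{v:\|v\|_S\le M\}.\tag{2.1}$$
The *error* of a method is the supremum of $F(\bar u)-F(u^*)$ over all such instances, in all dimensions, where $\bar u$ is the output. For simple methods we take $m=1$, $S=I$ and $\alpha=\alpha_1$.

### 2.3 The Algorithm

Each term of (M) has a *clock* $t_j$, the total weight given so far to its answers. The index $0$ refers to $f$ and is dropped when $f=0$. Choose $\mu_1,\dots,\mu_m>0$ and set
$$c_0=t_0/L,\qquad c_i=\mu_i/\alpha_i^2,\qquad D(\theta)=\sum_j(t_j-\theta)^2/c_j .$$

A *step* is a triple $(i,t^+,\theta)$. It advances clock $i$ from $t=t_i$ to $t^+>t$, and $\theta$ is a real parameter. Put $a=t^+-t$, $r=t-\theta$ and $r^+=t^+-\theta$. The step is *admissible* if, with the clocks as they are before it,
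$$D(\theta)+E\le1,\qquad E:=\begin{cases}L(r^+)^2/t^+,&i=0,\\ \big((r^+)^2-r^2\big)_+/c_i,&i\ge1.\end{cases}\tag{2.2}$$
A terminal time $T>0$ is admissible if, with the final clocks, $T\ge\max_jt_j$ and $D(T)\le1$.

> **SPC: Staircase Predictor Corrector**
>
> **Initialization.** For $i\ge1$ set $t_i=0$, $x_i=\omega_i=0\in\mathbb R^n$ and $\zeta_i=0\in\mathbb R^{d_i}$. Choose $t_0\in(0,1/L]$ and set $x_0=0$, $\omega_0=\nabla f(0)$, $z=-t_0\omega_0$. If $f=0$, set $z=0$.
>
> **General Step** $(i,t^+,\theta)$.
>
> *Predictor.* Find a line $p(s)=\hat y+s\hat u$ such that the vectors $q_j=\omega_j+(p(t_j)-x_j)/c_j$ satisfy
> $$\sum_jq_j=0,\qquad \hat u=z+\sum_jt_jq_j.\tag{2.3}$$
> *Corrector for $i=0$.* Set $x_0^+=p(t^+)$ and $\omega_0^+=w=\nabla f(x_0^+/t^+)$.
>
> *Corrector for $i\ge1$.* With $\rho=-rr^+/\max\{r^2,(r^+)^2\}$ and $\lambda=1/((1+\rho)\mu_i)$, set
> $$x_i^+=p(t^+)+\rho\,(p(t)-x_i),\tag{2.4}$$
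> $$v=\operatorname{prox}_{\lambda a g_i}\big(\zeta_i+\lambda A_i^T(x_i^+-x_i)\big),\qquad w=A_iv,\tag{2.5}$$
> $$\zeta_i^+=v+\rho(v-\zeta_i),\qquad \omega_i^+=w+\rho(w-\omega_i).\tag{2.6}$$
> In both cases set $z^+=z-aw$ and $t_i^+=t^+$.
>
> **Output.** Run the predictor once more and return $\bar u=p(T)/T$.

Two comments on the implementation follow.

- A step uses either one gradient or one block call. Since $r<r^+$, we have $\rho\in(-1,1]$, and $\rho=1$ exactly when $r^+=-r$. Also $\omega_i=A_i\zeta_i$ throughout.
- The predictor is explicit. Let $P_j=x_j-c_j\omega_j$, and let $\bar t$ and $\bar P$ be the means of $t_j$ and $P_j$ with weights proportional to $1/c_j$. Then (2.3) reads
$$(1-D(\bar t))\,\hat u=z-\sum_j(t_j-\bar t)P_j/c_j,\qquad \hat y=\bar P-\bar t\hat u .$$
With running sums this costs $O(n)$ arithmetic operations. Lemma 3.2 shows that a solution exists, and any solution may be used.

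## 3 Convergence Results for SPC

We use three elementary facts.

**Fact 1 - Descent lemma.** For $t>0$ and all $x,\xi$,
$$0\le tf(x/t)-tf(\xi)-\langle\nabla f(\xi),x-t\xi\rangle\le\frac L{2t}\|x-t\xi\|^2 .$$

**Fact 2 - Proximal inequality.** If $v=\operatorname{prox}_{\lambda h}(y)$, then $h(v')\ge h(v)+\lambda^{-1}\langle y-v,v'-v\rangle$ for all $v'$.

**Fact 3 - Reflection identity.** $\|d+\rho d'\|^2-\|d'+\rho d\|^2=(1-\rho^2)(\|d\|^2-\|d'\|^2)$.

For the analysis, attach to each term an affine function $\ell_j$ and a quadratic
$$Q_j(x)=\kappa_j+\langle\omega_j,x-x_j\rangle+\frac1{2c_j}\|x-x_j\|^2 .$$
For $f$, we always take $\kappa_0=t_0f(x_0/t_0)$. Initially $\ell_0(u)=t_0(f(0)+\langle\omega_0,u\rangle)$, and a gradient step at $\xi=x_0^+/t^+$ adds $a(f(\xi)+\langle w,u-\xi\rangle)$ to it. For $i\ge1$, we start from $\kappa_i=0$ and $\ell_i=0$, and a call of block $i$ sets
$$\ell_i^+=\ell_i+aK_i(\cdot,v),\qquad \kappa_i^+=\kappa_i+\langle x_i^+-x_i,w\rangle-ag_i(v)-\frac{(1-\rho^2)c_i}2\|w-\omega_i\|^2 .$$
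Thus $z=-\sum_j\nabla\ell_j$ at all times.

**Lemma 3.1.** *At every stage, for all $x$, the following hold:*

*(i) $t_0f(x/t_0)\le Q_0(x)$ and $\ell_0\le t_0f$.*

*(ii) $\langle x,A_iv'\rangle-t_ig_i(v')\le Q_i(x)+\frac{\mu_i}2\|v'\|^2$ for all $i\ge1$ and $v'\in\operatorname{dom}g_i$.*

*Proof.* Part (i) is Fact 1. For (ii), we show by induction that
$$\langle x_i,A_iv'\rangle-t_ig_i(v')-\frac{\mu_i}2\|v'\|^2\le\kappa_i-\frac{\mu_i}2\|v'-\zeta_i\|^2 .\tag{3.1}$$
Initially this is an equality. At a call of block $i$, Fact 2 applied to (2.5) gives
$$\langle x_i^+-x_i,A_iv'\rangle-ag_i(v')\le\langle x_i^+-x_i,w\rangle-ag_i(v)+(1+\rho)\mu_i\langle v-\zeta_i,v'-v\rangle .$$
Add this to (3.1) and use the identity
$$2(1+\rho)\langle v-\zeta_i,v'-v\rangle-\|v'-\zeta_i\|^2=-\|v'-\zeta_i^+\|^2-(1-\rho^2)\|v-\zeta_i\|^2 .$$
Since $\mu_i\|v-\zeta_i\|^2\ge c_i\|w-\omega_i\|^2$, we recover (3.1) after the call. Finally, (ii) is the sum of (3.1) and
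$$\langle x-x_i,A_iv'\rangle\le\langle x-x_i,\omega_i\rangle+\frac1{2c_i}\|x-x_i\|^2+\frac{\mu_i}2\|v'-\zeta_i\|^2 .\qquad\square$$

The central quantity evaluates each quadratic on a common line, at its own clock:
$$\Phi(u,y)=\sum_j\big[Q_j(y+t_ju)-\ell_j(u)\big]-\frac12\|u\|^2 .$$
The equations (2.3) say that $(\hat u,\hat y)$ is a stationary point of $\Phi$. As $\Phi$ is quadratic, for all $\delta\in\mathbb R^n$ and $\theta\in\mathbb R$,
$$\Phi(\hat u+\delta,\hat y-\theta\delta)=\Phi(\hat u,\hat y)-\frac{1-D(\theta)}2\|\delta\|^2 .\tag{3.2}$$

**Lemma 3.2.** *If all steps are admissible, then at every stage $\min_y\Phi(u,y)\le0$ for all $u$. Moreover, (2.3) is solvable, and each solution satisfies $\Phi(\hat u,\hat y)\le0$.*

*Proof.* The first claim implies the second. Indeed, $\min_y\Phi(\cdot,y)$ is then a quadratic that is bounded above, so it has a maximizer, which gives a stationary point of $\Phi$. At any stationary point, $\Phi(\hat u,\hat y)=\min_y\Phi(\hat u,y)\le0$.

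Initially $\Phi(u,0)=\frac12(Lt_0-1)\|u\|^2\le0$, or $\Phi(u,0)=-\frac12\|u\|^2$ if $f=0$. Suppose the claim holds before a step. Given $u$, put $\delta=u-\hat u$ and $y=\hat y-\theta\delta$, so that
$$y+su=p(s)+(s-\theta)\delta\quad\text{for all }s .$$
By (2.2) and (3.2), it suffices to prove that
$$\Delta:=\Phi^+(u,y)-\Phi(u,y)\le\frac E2\|\delta\|^2 .$$

For a gradient step, $y+t^+u-x_0^+=r^+\delta$. With $\xi=x_0^+/t^+$ we get
$$\Delta=tf(\xi)+\langle w,y+tu-t\xi\rangle-Q_0(y+tu)+\frac{L(r^+)^2}{2t^+}\|\delta\|^2 .$$
The first three terms have a nonpositive sum, by Fact 1 and Lemma 3.1(i).

For a call of block $i$, put $d=y+tu-x_i$, $d^+=y+t^+u-x_i^+$ and $e=w-\omega_i$. Then $x_i^+-x_i-au=d-d^+$, and (2.4) gives
$$d^++\rho d=(r^++\rho r)\delta .$$
Substituting the definitions of $\kappa_i^+$, $\ell_i^+$ and $\omega_i^+=w+\rho e$, we obtain
$$\Delta=\langle e,d+\rho d^+\rangle-\frac{(1-\rho^2)c_i}2\|e\|^2+\frac{\|d^+\|^2-\|d\|^2}{2c_i}.$$
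If $\rho=1$, then $d^+=-d$ and $\Delta=0$. Otherwise, maximizing over $e$ and using Fact 3 yields
$$\Delta\le\frac{(r^++\rho r)^2}{2c_i(1-\rho^2)}\|\delta\|^2 .$$
If $|r^+|<|r|$, then $r^+=-\rho r$ and this bound is zero. If $|r^+|>|r|$, then $r=-\rho r^+$ and the bound is $((r^+)^2-r^2)\|\delta\|^2/(2c_i)$. In both cases it equals $\frac E2\|\delta\|^2$. $\square$

**Theorem 3.1.** *Run SPC with admissible steps and an admissible terminal time $T$. Let $V_i$ be the sum of the vectors $av$ over the calls of block $i$. Then, for every $u\in\mathbb R^n$ and $v\in\operatorname{dom}g$,*
$$K(\bar u,v)-K(u,\bar v)\le\frac{\|u\|^2+\sum_i\mu_i\|v_i\|^2}{2T},\qquad \bar v_i:=\frac{V_i+(T-t_i)v_i}T .$$
*The point $\bar v$ is independent of $v$ when $t_1=\dots=t_m=T$. In all cases, the bound also holds with $K(u,\bar v)$ replaced by $F(u)$.*

*Proof.* Apply (3.2) with $\theta=T$ and $\delta=u-\hat u$. With $X_j=T\bar u-(T-t_j)u$, Lemma 3.2 gives
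$$\sum_j\big[Q_j(X_j)-\ell_j(u)\big]\le\frac12\|u\|^2 .\tag{3.7}$$
By convexity, $Tf(\bar u)\le t_0f(X_0/t_0)+(T-t_0)f(u)$. Hence Lemma 3.1(i) yields
$$T(f(\bar u)-f(u))\le Q_0(X_0)-\ell_0(u).$$
For $i\ge1$, Lemma 3.1(ii) and the concavity of $K_i(u,\cdot)$ give
$$TK_i(\bar u,v_i)\le Q_i(X_i)+\frac{\mu_i}2\|v_i\|^2+(T-t_i)K_i(u,v_i),$$
$$\ell_i(u)+(T-t_i)K_i(u,v_i)\le TK_i(u,\bar v_i).$$
Add these inequalities and use (3.7). The last claim follows from $K(u,\bar v)\le F(u)$. $\square$

We obtain a simple method by alternating gradients and block calls. Its steps grow linearly, as in accelerated gradient methods, until they reach a cap set by the bilinear term.

**Corollary 3.1.** *Let $m=1$, $\gamma>0$ and $\mu_1=\gamma^2\alpha^2$. Put $\gamma_k=\min\{k/(2L),\gamma\}$ and $T_k=2\sum_{j\le k}\gamma_j$. In iteration $k$, advance $t_0$ to $\tau_k:=T_{k-1}+\gamma_k$ with $\theta=T_{k-1}$, and then advance $t_1$ to $T_k$ with $\theta=\tau_k$. For $k=1$, the first move is the initialization. After $N$ iterations, with $T=T_N$,*
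$$K(\bar u,v)-K(u,\bar v)\le\frac{\|u\|^2+\gamma^2\alpha^2\|v\|^2}{2T_N}\quad\text{for all }u,v,\qquad T_N\ge2\gamma(N-L\gamma).$$
*In particular, for $\gamma=R/\sqrt{\alpha^2M^2+4L\varepsilon}$ and $N\ge N_\varepsilon$, the left side is at most $\varepsilon$ whenever $\|u\|\le R$ and $\|v\|\le M$. Under (2.1), the error is at most $\varepsilon$.*

*Proof.* Since $\gamma_j\ge j\gamma_k/k$ for $j\le k$, we have $\tau_k\ge k\gamma_k\ge2L\gamma_k^2$. For a gradient step with $k\ge2$,
$$D(\theta)+E=L\gamma_{k-1}^2/\tau_{k-1}+L\gamma_k^2/\tau_k\le1 .$$
For a block call, $D(\theta)+E=\gamma_k^2/\gamma^2\le1$. At the end, $D(T_N)=L\gamma_N^2/\tau_N\le1$ and $t_1=T_N$. So Theorem 3.1 applies.

Next, $\sum_k(\gamma-\gamma_k)\le\int_0^\infty(\gamma-s/(2L))_+\,ds=L\gamma^2$, which gives the bound on $T_N$. For the stated $\gamma$ we have $N_\varepsilon=R^2/(2\varepsilon\gamma)$, and therefore
$$2\varepsilon T_N\ge2R^2-4L\varepsilon\gamma^2=R^2+\gamma^2\alpha^2M^2 .\qquad\square$$

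## 4 Optimality via Lower Bounds

We now show that these estimates cannot be improved. All the hard instances reveal their coordinates one at a time.

### 4.1 Hiding the Coordinates

Fix an instance. An *opening rule* declares some primal and dual coordinates open at the start, and opens more of them as a function of the types of the operations performed. The rule is *valid* if every operation, applied to a vector supported on open coordinates, returns a vector supported on the coordinates that are open afterwards. The next lemma is the classical resisting-oracle argument [16].

**Lemma 4.1.** *Suppose an instance with objective $F$ has a valid opening rule, and a method performs a bounded number of operations. Then there is an instance with the same constants and objective $F(U^T\cdot)$, where $U^TU=I$, on which $U^T\bar u$ is supported on open coordinates.*

*Proof.* Let $U$ and $W_i$ have orthonormal columns in sufficiently high dimension. Replace $f$, $A_i$ and $H_i$ by $f(U^T\cdot)$, $UA_iW_i^T$ and $H_i(W_i^T\cdot)$. The proximal maps become $W_i\operatorname{prox}_{\lambda g_i}(W_i^T\cdot)$.

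Choose each column at the moment its coordinate opens, orthogonal to the earlier columns and to all arguments submitted so far. Choose the remaining columns at the end in the same way, with those of $U$ also orthogonal to $\bar u$. Every argument then has zero coefficients on the closed coordinates. By validity, every answer is determined by the columns already chosen. $\square$

To check validity for proximal steps we use the following fact.

**Fact 4 - Truncation.** If $\Pi$ is a coordinate projection and $H(\Pi y)\le H(y)$ for all $y$, then $\operatorname{prox}_{\lambda H^*}$ maps the range of $\Pi$ into itself.

Indeed, $H^*(\Pi v)\le\sup_y\{\langle v,\Pi y\rangle-H(\Pi y)\}\le H^*(v)$, and $\Pi$ does not increase the distance to a point of its range.

Below, $e_j$ and $b_l$ denote the primal and dual coordinate vectors.

### 4.2 The Pythagorean Law

**Theorem 4.1.** *Let $N^*$ be the least number of iterations with which some simple method has error at most $\varepsilon$ under (2.1). If $N_\varepsilon\ge1$, then*
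$$N_\varepsilon-\tfrac12\ln N_\varepsilon-5\;\le\;N^*\;\le\;\lceil N_\varepsilon\rceil .$$

*Proof.* The upper bound is Corollary 3.1. For the lower bound we join two chains in series: the first can be traversed only by gradients, and the second only by products with $\mathcal A$. Put
$$p=\frac{LR^2}{\varepsilon N_\varepsilon},\qquad q=\frac{\alpha^2M^2R^2}{4\varepsilon^2N_\varepsilon},\qquad k=\max\{1,\lfloor p-\tfrac12\ln N_\varepsilon-1\rfloor\},\qquad B=k\sum_{j<k}\Big(1+\frac1j\Big).$$
Then $p+q=N_\varepsilon$ and $k>p-\frac12\ln N_\varepsilon-2$. If $k=1$, then $B=0$. Otherwise $B\le k(k+\ln k)\le(k+\frac12\ln k)^2\le(p-1)^2$. In both cases
$$B\Big(1+\frac3{2p}\Big)<p^2 .\tag{4.1}$$

*The smooth chain.* Given $h>0$, let $h_j=kh/j$, and let $\beta_j=\sqrt{L(h_j-h_{j+1})}$ for $j<k$. Then $\sum_{j<k}h_j^2/\beta_j^2=Bh/L$. Given also $h'\le h$ and $\beta_k\ge0$, define
$$f(u)=\max_{\lambda\ge0,\ \sum\lambda_j=1}\Big\{\sum_{j<k}\lambda_j(h_j-\beta_ju_j)+\lambda_k(h'-\beta_ku_k)-\frac1{2L}\sum_{j\le k}\beta_j^2\lambda_j^2\Big\}.$$
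This is the Moreau envelope of a maximum of affine functions. It is convex and $L$-smooth, with gradient $-\sum_j\lambda_j\beta_je_j$ at a maximizing $\lambda$.

Suppose that $j<k$ and $u_l=0$ for all $l\ge j$. If a maximizer had $\lambda_l>0$ for some $l>j$, then $\lambda_j<1$. The partial derivative of the bracket in $\lambda_j$ would then exceed $h_{j+1}$, while the one in $\lambda_l$ is at most $h_{j+1}$. This contradicts optimality. So a gradient opens at most one new coordinate, and none beyond $e_k$.

*Case $q\ge2$.* Let $\nu=\lfloor q\rfloor$ and $\beta=\beta_k=\alpha M/(2\sqrt\nu)$. Take $h=h'=\eta+\beta^2/L$, where $\eta>\varepsilon$ will be close to $\varepsilon$. The primal dimension is $k+\nu-1$ and the dual dimension is $\nu$. With $e_{k+\nu}:=0$, define
$$\mathcal Ab_l=\frac\alpha2(e_{k+l-1}-e_{k+l}),\qquad H(y)=\max\{0,Y_1,\dots,Y_{\nu-1},Y_\nu-\eta\},\qquad Y_l=\frac M{\sqrt\nu}\sum_{j\le l}y_j .$$
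Then $\|\mathcal A\|\le\alpha$, and $g=H^*$ has its domain in the ball of radius $M$. Moreover,
$$H(\mathcal A^Tu)=\max\{0,\ \beta(u_k-u_{k+1}),\dots,\beta(u_k-u_{k+\nu-1}),\ \beta u_k-\eta\}.$$
Taking $\lambda_k=1$ gives $f(u)\ge\eta-\beta u_k+\beta^2/(2L)$. Hence $F\ge\beta^2/(2L)$ everywhere, and
$$F(u)\ge\eta+\beta^2/(2L)\quad\text{whenever }u_{k+\nu-1}=0 .$$
The value $\beta^2/(2L)$ is attained at the point with $u_j^*=h_j/\beta_j$ for $j<k$ and $u_j^*=\eta/\beta$ for $j\ge k$. At $\eta=\varepsilon$, inequality (4.1) and $q/\nu\le3/2$ give
$$\|u^*\|^2=\frac{Bh}L+\frac{\nu\eta^2}{\beta^2}=\frac{R^2}{N_\varepsilon}\Big[\frac Bp\Big(1+\frac q{\nu p}\Big)+\frac{\nu^2}q\Big]<R^2 .$$
So we can fix $\eta>\varepsilon$ with $\|u^*\|\le R$.

When $e_1,\dots,e_j$ are open, declare $b_l$ open for $l\le j-k+1$. Start with $j=0$. A gradient increases $j$ by one if $j<k$, and a product with $\mathcal A$ increases it by one if $k\le j<k+\nu-1$. This rule is valid, by the preceding discussion and Fact 4.

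Opening the last coordinate takes $k$ gradients followed by $\nu-1$ products, hence at least $k+\nu-2$ iterations. By Lemma 4.1,
$$N^*\ge k+\nu-2>N_\varepsilon-\tfrac12\ln N_\varepsilon-5 .$$

*Case $q<2$.* Take $\mathcal A=0$, $H=0$, $h=\varepsilon$ and $h'=\beta_k=0$. Then $f\ge0$, with equality at the point with $u_j^*=h_j/\beta_j$ for $j<k$ and $u_k^*=0$. By (4.1), $\|u^*\|^2=B\varepsilon/L<R^2$. If $k\ge2$ and $u_{k-1}=0$, then
$$f(u)\ge h_{k-1}-\beta_{k-1}^2/(2L)>\varepsilon .$$
Thus $N^*\ge k-1$, which is trivially true for $k=1$ as well. Since $p>N_\varepsilon-2$, the claimed bound follows. $\square$

### 4.3 The Exact Complexity of Finite Sums

From now on $f=0$, and the blocks are called in an order $i_1,\dots,i_N$ fixed in advance. Equip $\mathbb R^m$ with the norm and dual norm
$$|t|^2=\sum_j\pi_jt_j^2,\qquad |t|_*^2=\sum_jt_j^2/\pi_j,\qquad\text{where }\pi_j=\sigma_j\alpha_j^2 .$$
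A *staircase of length $T$* is a sequence $0=t^0\le t^1\le\dots\le t^N\le T\mathbf 1$ in $\mathbb R^m$ such that step $k$ changes only coordinate $i_k$ and, for some reals $\theta_k$,
$$|t^{k-1}-\theta_k\mathbf 1|\le1,\qquad|t^k-\theta_k\mathbf 1|\le1\quad(1\le k\le N),\qquad|t^N-T\mathbf 1|\le1 .\tag{4.2}$$
So each step lies in a unit ball centered on the diagonal. By compactness there is a largest length $T^*$, and $T^*>0$. It is the value of a second-order cone program that depends only on the order and the weights $\pi_j$.

**Theorem 4.2.** *Let $f=0$ and assume (2.1). Among all methods that make $N$ block calls in the order $i_1,\dots,i_N$, the smallest error is exactly $MR/T^*$. It is attained by SPC.*

*Proof.* For the upper bound, multiply a longest staircase and its $\theta_k$ by $s=R/M$, and take $\mu_j=s^2/\sigma_j$. Skip the steps of length zero. Then $c_j=s^2/\pi_j$, and (4.2) is precisely admissibility. Theorem 3.1 bounds the error by $(R^2+s^2M^2)/(2sT^*)=MR/T^*$.

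*Dualizing the staircase.* Let $\mathcal T$ be the convex set of pairs $(t,\theta)$ in which $0=t^0\le\dots\le t^N\le\mathbf 1$ follows the given order and $\theta\in\mathbb R^N$ is arbitrary. Put $\theta_{N+1}=1$. By scaling, at each point of $\mathcal T$ the largest of the norms in (4.2), taken with $T=1$, is at least $1/T^*$.

Write this largest norm as a maximum of linear forms over a compact convex set, and apply the minimax theorem [20]. We get vectors $\xi_k,\eta_k\in\mathbb R^m$ for $k\le N+1$, with $\eta_{N+1}=0$, such that the numbers $n_k=|\xi_k|_*+|\eta_k|_*$ have sum at most one and
$$\sum_{k=1}^{N+1}\langle\xi_k,t^{k-1}-\theta_k\mathbf 1\rangle+\sum_{k=1}^N\langle\eta_k,t^k-\theta_k\mathbf 1\rangle\ge\frac1{T^*}\quad\text{on }\mathcal T.\tag{4.3}$$
Since $\theta$ is free,
$$\langle\xi_k+\eta_k,\mathbf 1\rangle=0\quad\text{for }k\le N .\tag{4.4}$$

*The instance.* Work in $\mathbb R^{N+1}$ and put $u_k^*=R\sqrt{n_k}$, so that $\|u^*\|\le R$. Let $\tilde\xi_k$ and $\tilde\eta_k$ be $\xi_k$ and $\eta_k$ multiplied by $M/\sqrt{n_k}$, or zero if $n_k=0$.

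Fix a block $j$, and let $k_1<\dots<k_\nu$ be the indices of its calls. Put $k_0=0$ and $k_{\nu+1}=N+1$. For $l=0,\dots,\nu$ define
$$\delta_{j,l}=\sum_{k_l\le k<k_{l+1}}\big(\tilde\eta_{k,j}\,e_k+\tilde\xi_{k+1,j}\,e_{k+1}\big),\qquad w_{j,l}=\sum_{l'\le l}\delta_{j,l'},$$
where $\tilde\eta_0=0$. Thus $\delta_{j,l}$ is supported on the coordinates from $k_l$ to $k_{l+1}$.

Write $\delta_{j,l}(k)$ for its $k$-th entry, and set
$$s_{j,k}=\sum_l|\delta_{j,l}(k)|\le|\tilde\xi_{k,j}|+|\tilde\eta_{k,j}|,\qquad \phi_{j,l}=\Big(\sum_ks_{j,k}|\delta_{j,l}(k)|\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $\|\sum_ly_l\delta_{j,l}\|^2\le\sum_l\phi_{j,l}^2y_l^2$ for all $y$. Also,
$$\sum_{j,l}\phi_{j,l}^2/\pi_j=\sum_{j,k}s_{j,k}^2/\pi_j\le M^2\sum_kn_k\le M^2 .$$
Now define
$$A_jb_l=\alpha_j\frac{\delta_{j,l}}{\phi_{j,l}},\qquad v_{j,l}=\frac1{\alpha_j}\sum_{l'\le l}\phi_{j,l'}b_{l'},\qquad H_j(y)=\max\Big\{\chi_j,\ \max_l\langle v_{j,l},y\rangle\Big\},$$
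where $0/0=0$ and $\chi_j=\max_l\langle w_{j,l},u^*\rangle$. The two estimates above give $\|A_j\|\le\alpha_j$ and $\operatorname{dom}g\subseteq\{\|v\|_S\le M\}$. Since $A_jv_{j,l}=w_{j,l}$, we have $F\ge\sum_j\chi_j=F(u^*)$. So (2.1) holds.

*The gap.* Choose an index $l_j$ for each block. In (4.3) take all $\theta_k=1$. Let clock $j$ equal $0$ while block $j$ has been called at most $l_j$ times, and $1$ afterwards. After multiplication by $MR$, (4.3) becomes
$$-\sum_j\langle w_{j,l_j},u^*\rangle\ge MR/T^* .$$
Hence $F(u^*)\le-MR/T^*$. On the other hand, (4.4) shows that the sum over $j$ of the last vectors $w_{j,\nu}$ is a multiple of $e_{N+1}$. Therefore $F(u)\ge0$ whenever $u_{N+1}=0$.

*The opening rule.* Before call $k$, let $e_1,\dots,e_{k-1}$ be open. In a block that has been called $l$ times, let $b_0,\dots,b_l$ be open. Suppose call $k$ goes to block $j$, so that $k=k_{l+1}$.

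The product with $A_j^T$ stays in the open coordinates, because $\delta_{j,l'}$ is orthogonal to $e_1,\dots,e_{k-1}$ for $l'>l$. So does the proximal step, by Fact 4. The product with $A_j$ lies in the span of $e_1,\dots,e_k$. The rule is thus valid and never opens $e_{N+1}$. Lemma 4.1 completes the proof. $\square$

For $m=1$ and $S=I$ we have $T^*=(2N+1)/\alpha$. The error is then $\alpha MR/(2N+1)$, the Chebyshev value familiar from linear equations [15].

### 4.4 The Best Order and the Price of Splitting

**Corollary 4.1.** *Let $f=0$, $S=I$ and $\alpha_i=\alpha$ for all $i$, and assume (2.1). Put*
$$\Lambda=\sqrt{\frac{m(m^2+2)}{12}},\qquad\Lambda_0=\sqrt{\frac{m(m^2-1)}{12}} .$$
*(i) With $N>m/2-1$ calls in cyclic order, SPC attains error at most $\Lambda\alpha MR/(N+1-m/2)$.*

*(ii) With $N$ calls in any order fixed in advance, every method has error at least $\Lambda\alpha MR/(N+m)$.*

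*(iii) Let $m\ge2$, and suppose a call of block $i$ may instead evaluate the proximal map of $H_i\circ A_i^T$, with any step size. Then (ii) remains true with $\Lambda_0$ in place of $\Lambda$.*

*Proof.* By scaling we may take $\alpha=1$. Note that $\Lambda^2=\sum_{l=0}^{m-1}(l-m/2)^2=\sum_{l=1}^m(l-m/2)^2$.

(i) Let $t_j^k$ be the largest integer not exceeding $k$ that is congruent to $j$ modulo $m$, and let $\theta_k=k-m/2$. Both $t^{k-1}$ and $t^k$ are at distance $\Lambda$ from $\theta_k\mathbf 1$, and $t^N$ is at distance $\Lambda$ from $\theta_{N+1}\mathbf 1$. Project all these numbers onto $[0,\theta_{N+1}]$, which does not increase distances, and divide by $\Lambda$. The result is a staircase of length $(N+1-m/2)/\Lambda$.

(ii) Take a staircase of length $T$. Append $m$ steps that move the coordinates to $T$, one at a time. These steps lie in the unit ball around $T\mathbf 1$.

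Consider any of the $N+m$ steps, moving one coordinate from $t$ to $t^+$. Let $t_{(1)}\le\dots\le t_{(m-1)}$ be the other coordinates, and let $k(s)$ count those exceeding $s$. Then
$$\int_t^{t^+}\Big[\frac m4+\frac{k(s)(m-1-k(s))}2\Big]ds\le\frac m4(t^+-t)+\sum_{l=1}^{m-1}\Big(l-\frac m2\Big)t_{(l)}\le\Lambda .$$
The first inequality holds because the sum equals $\int_0^\infty\frac12k(s)(m-1-k(s))\,ds$. For the second, subtract the step's $\theta$ from all coordinates, which leaves the expression unchanged. Then use $t^+-t\le2\max\{|t-\theta|,|t^+-\theta|\}$, the Cauchy–Schwarz inequality and (4.2).

Almost every level $s\in(0,T)$ is crossed exactly $m$ times, with $k(s)=0,\dots,m-1$ in turn. Since
$$\sum_{k=0}^{m-1}\Big[\frac m4+\frac{k(m-1-k)}2\Big]=\Lambda^2,$$
summing over the steps gives $T\Lambda^2\le(N+m)\Lambda$. Now apply Theorem 4.2.

(iii) Drop the conditions $|t^k-\theta_k\mathbf 1|\le1$ from (4.2), and let $T_0^*$ be the resulting largest length. Append $m$ steps as before. Sort all $m$ coordinates of a vertex, and let $k(s)$ count those exceeding $s$. Then
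$$\int_0^\infty\frac{k(s)(m-k(s))}2\,ds=\sum_{l=1}^m\Big(l-\frac{m+1}2\Big)t_{(l)}\le\Lambda_0 .$$
The initial vertex contributes zero. Each level in $(0,T)$ meets every count $k=1,\dots,m-1$ at some vertex, and $\sum_kk(m-k)/2=\Lambda_0^2$. Hence $T_0^*\le(N+m)/\Lambda_0$.

The lower-bound proof of Theorem 4.2 now applies with $T_0^*$ and with all $\eta_k=0$. The vectors $\delta_{j,l}$ of a given block then have disjoint supports, and $\phi_{j,l}=\|\delta_{j,l}\|$. So $\|A_jv\|=\|v\|$ on $\operatorname{dom}g_j$, and this property survives the embedding of Lemma 4.1. By duality,
$$\operatorname{prox}_{\lambda H_j\circ A_j^T}(u)=u-\lambda A_j\operatorname{prox}_{g_j/\lambda}(A_j^Tu/\lambda).$$
On these instances the stronger oracle is therefore simulated by one ordinary block call, and the lower bound carries over. $\square$

**Remark 4.1.** In the setting of Corollary 4.1, the optimal number of sweeps through the blocks lies within one of
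$$\sqrt{\frac{m^2+2}{12m}}\;\frac{\alpha MR}\varepsilon .$$
If all blocks are called simultaneously, as in PAPC, the optimal error after $N$ sweeps is $\sqrt m\,\alpha MR/(2N+1)$. The upper bound is the one-block case applied to $\mathcal A$. The lower bound uses $m$ identical copies of the hard one-block instance with radius $M/\sqrt m$.

To leading order, sequential calls thus gain the factor $\sqrt{3m^2/(m^2+2)}$, which increases to $\sqrt3$. The estimate of [7] for this class is $\sqrt m\,\alpha MR/\varepsilon$ sweeps, about $\sqrt{12}$ times the optimum for large $m$.
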